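\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\cS}{\mathcal S}
\newcommand{\cK}{\mathcal K}
\newcommand{\fm}{\mathfrak m}
\newcommand{\fn}{\mathfrak n}
\newcommand{\step}[1]{\medskip\noindent{\bf Step #1.}}

\begin{document}
\title{Local Exponential Stabilization of a Genuinely Nonlinear\\ 1-d Wave PDE with Dynamic Boundary and Shocks\\ by Bounded Non-collocated Output Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the equation $u_{tt}=\sigma(u_x)_x$ with one end fixed and a tip mass at the other. A force acts on the mass, and only the tension at the fixed end is measured. The stress law is smooth and uniformly increasing, $\sigma''$ is bounded and integrable, and $\sigma''(0)\neq0$. For every small $\Lambda>0$ we construct a causal output feedback, bounded by $\Lambda$, under which every locally bounded entropy solution with sufficiently small initial energy decays exponentially, at a rate proportional to $\sqrt\Lambda$. Shocks are allowed, and neither the amplitude nor the total variation has to be small. The decay survives small internal uncertainty, and the loop is locally input-to-state stable. We prove that closed-loop solutions exist for all bounded data when $\sigma''$ is negative to the left of one point and positive to its right. For a fixed overshoot constant, no control bounded by $\Lambda$ improves the order $\sqrt\Lambda$. The nonlinearity cannot be dropped: for the linear string, no force stabilizes the mechanical energy exponentially.
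\end{abstract}

\section{Introduction}\label{s1}

This paper studies the following nonlinear wave equation with a dynamic boundary condition:
\begin{equation}\label{plant}
\left\{\begin{array}{l}
u_{tt}(x,t)=\sigma(u_x(x,t))_x,\quad x\in(0,1),\ t>0,\\
u(0,t)=0,\quad \sigma(u_x(1,t))+mu_{tt}(1,t)=U(t)+F(t),\\
y(t)=\sigma(u_x(0,t)).
\end{array}\right.
\end{equation}
Here $m>0$ is the tip mass, $U$ is the control force, $y$ is the measured tension, and $F=f+d$ is the sum of an internal uncertainty and an external disturbance. The system models the longitudinal motion of an elastic cable carrying a load. In Lagrangian coordinates, an isentropic gas behind a piston obeys equations of the same form. We normalize the speed of small waves to one and assume
\begin{equation}\label{H}
\sigma\in C^\infty(\R),\quad \sigma(0)=0,\quad \sigma'(0)=1,\quad \inf\sigma'>0,\quad
\sigma''\in L^1\cap L^\infty,\quad \sigma''(0)\neq0 .\tag{H}
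\end{equation}

For the linear law $\sigma(p)=p$, Morg\"ul, Rao and Conrad \cite{MRC} obtained exponential stability from a collocated feedback containing the high order term $u_{xt}(1,t)$. Mei \cite{Mei}, extending the design of Guo and Xu \cite{GX} for $m=0$, generated this term from an observer driven by $y$ alone. That paper is our starting point. Its control is a derivative of a boundary trace, so it becomes impulsive when a jump reaches the tip. It also predicts the arriving wave from the exact travel time, and such predictions can be destabilized by arbitrarily small errors in the speed \cite{BCH}. Both points matter as soon as $\sigma''(0)\ne0$, because the speed then depends on the unknown state, and arbitrarily small smooth data can develop shocks.

For quasilinear equations, boundary damping \cite{GLi} and predictive output feedback \cite{SAC} are available for solutions without shocks. For entropy solutions of $2\times2$ systems, exponential stability was proved by Coron, Ervedoza, Ghoshal, Glass and Perrollaz \cite{CEGGP}, and on a junction by Coclite, De Nitti, Garavello and Marcellini \cite{CDGM}. These results require small total variation and boundary conditions that damp wave fronts. They do not apply to \eqref{plant}: a mass driven by a bounded force has a Lipschitz velocity, so it reflects a jump as a rigid wall does. The piston stabilization theorem of Karafyllis and Krstic \cite{KK} concerns a viscous gas. To our knowledge, exponential stabilization of entropy solutions of \eqref{plant} has not been obtained before.

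We show that shock formation helps with both difficulties. A steep wave cannot be timed accurately and cannot be followed by the mass, but it destroys itself by forming shocks. A wave of small slope can be timed, and a small force can absorb it. Dissipation by shocks alone typically gives only algebraic decay \cite{GLax}, and the task is to show that the two mechanisms together cover all amplitudes and wavelengths. Bastin, Coron and Hayat \cite{BCH} showed for a linear model that added viscosity restores the robustness of a non-collocated feedback. Here the nonlinearity plays that part.

{\it Under \eqref{H}, our results are as follows. 1) A feedback of $y$ alone, bounded by any prescribed small $\Lambda$, makes every locally bounded entropy solution of sufficiently small energy decay exponentially at a rate of order $\sqrt\Lambda$ (Theorem \ref{main}). 2) The decay persists under small internal uncertainty, and a small disturbance has a small effect (Theorem \ref{iss}). 3) If moreover $(p-p_*)\sigma''(p)>0$ for some $p_*$ and all $p\ne p_*$, closed-loop solutions exist globally for all bounded data (Proposition \ref{exist}). 4) For a fixed overshoot constant, the order $\sqrt\Lambda$ is optimal among all controls. For the linear law, exponential stabilization of the mechanical energy is impossible (Theorem \ref{sharp}).}

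We now fix the notion of solution. Put $w=(p,v)=(u_x,u_t)$ and $V=u_t(1,\cdot)$, so that $p_t=v_x$ and $v_t=\sigma(p)_x$. An entropy pair is a pair $(\eta,q)$ of $C^2$ functions on $\R^2$ with $q_p=-\sigma'\eta_v$ and $q_v=-\eta_p$. With $\Sigma(p)=\int_0^p\sigma$, the physical pair is $\eta_*=\frac12v^2+\Sigma(p)$, $q_*=-v\sigma(p)$. The energy of the string and the mechanical energy are
\[
W(t)=\int_0^1\eta_*(w)\,dx,\qquad E(t)=W(t)+\frac m2V(t)^2 .
\]
The velocity boundary conditions are imposed by reflection in the rest frame of each end.

\begin{definition}\label{sol}
Let $w_0\in L^\infty(0,1)^2$, $V_0\in\R$ and $U,F\in L^\infty_{loc}[0,\infty)$. Let $w$ be bounded and $V$ be Lipschitz on bounded time intervals, with $V(0)=V_0$. Extend $w$, and likewise $w_0$, to $-1<x<2$ by
\[
p(-x)=p(2-x)=p(x),\qquad v(-x)=-v(x),\qquad v(2-x)=2V-v(x)\qquad(0<x<1).
\]
We call $(w,V)$ an entropy solution of \eqref{plant} if
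\[
\iint\big(\eta(w)\varphi_t+q(w)\varphi_x+2\dot V\eta_v(w)1_{\{x>1\}}\varphi\big)\,dxdt+\int\eta(w_0)\varphi(x,0)\,dx\ge0
\]
for all entropy pairs with $\eta$ convex and all $0\le\varphi\in C_c^1((-1,2)\times[0,\infty))$, and if $m\dot V+N=U+F$. Here $N$ is the weak trace of $\sigma(p)$ at $x=1$. The output $y$ is its weak trace at $x=0$.
\end{definition}

Weak traces are the weak-$*$ limits of the averages over $(0,\varepsilon)$ and $(1-\varepsilon,1)$. They exist for the flux of any bounded field whose divergence is a finite measure \cite{CF}. The entropies $\pm p,\pm v$ give the differential equations and show that the traces of $v$ are $0$ and $V$. None of our stability constants depends on $\|w\|_\infty$, and uniqueness is never used.

Throughout, $C$ depends only on $\sigma$ and $m$, and any further dependence is shown by a subscript. We write
\[
a=p-v,\qquad b=p+v,\qquad Q=\sigma(p)-p=O(p^2).
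\]
Apart from the reflection used in Definition \ref{sol}, we regard $w$ as a function on $\T=\R/2\mathbb Z$ with $p$ even and $v$ odd. Then $W$, $\int_\T|w|^2$ and $\int_\T a^2$ are comparable. We denote by $\delta_1$ the Dirac mass at $x=1$ on $\T$. The following balance laws do not use $\sigma''(0)\ne0$.

\begin{proposition}\label{bal}
Every entropy solution has the following properties.

{\rm(i)} There is a measure $D\ge0$ with $\dot W+D=NV$ on $(0,\infty)$, and $W(0+)\le W(0)$. For $t>0$ we use the right-continuous representative of $W$.

{\rm(ii)} There is $\beta\in L^\infty_{loc}$ with $|y|+|N|+|V|\le C\beta$ such that, for each bounded interval $J$,
\[
\int_J\beta^2\le C\Big(\sup_JW+\int_JW+D(J)\Big).
\]

{\rm(iii)} There is a measure $\fn\ge0$ on $\T\times(0,\infty)$, whose mass over $J$ satisfies $\fn(J)\le2D(J)+\int_J|V|\beta$, such that for every entropy with bounded Hessian
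\[
\eta(w)_t+q(w)_x=2\eta_p(0)V\delta_1+\mu_\eta,\qquad |\mu_\eta|\le C\|\nabla^2\eta\|_\infty\,\fn .
\]

{\rm(iv)} There is a locally Lipschitz function $R$ on $[-1,1]\times[1,\infty)$ such that
\[
a(x,t)=y(t-x)+R_x(x,t),\qquad N(t)-V(t)=y(t-1)-R_t(1,t),
\]
and $\int_{t_1}^{t_2}|R(x,t)|\,dt\le C\int_{t_1-1}^{t_2+1}W$ for every $x$.
\end{proposition}

\begin{proof}
For the extension in Definition \ref{sol}, $\fm=2\dot Vv1_{\{x>1\}}-\partial_t\eta_*-\partial_xq_*$ is a nonnegative measure, locally finite up to $t=0$. If $\|\nabla^2\eta\|_\infty\le1$, then $C\eta_*\pm\eta$ are convex. Hence
\begin{equation}\label{dom}
\big|\eta_t+q_x-2\dot V\eta_v1_{\{x>1\}}\big|\le C\fm .
\end{equation}

(i) Test the definition of $\fm$ with a cutoff that rises linearly from $0$ to $1$ on $[-\varepsilon,\varepsilon]$ and falls linearly to $0$ on $[1-\varepsilon,1+\varepsilon]$. The flux term at $0$ vanishes by parity. The flux term at $1$ is $V\varepsilon^{-1}\int_{1-\varepsilon}^1\sigma(p)$. Letting $\varepsilon\to0$ gives (i), where $D$ is the time marginal of $\fm$ on $[0,1]$ with weight $\frac12$ at the two ends. The initial term in Definition \ref{sol} gives $W(0+)\le W(0)$.

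(ii) The entropy $-pv$ has flux $\frac12v^2+p\sigma-\Sigma$, which is comparable to $|w|^2$. Let $\beta^2$ be the sum of the two traces of this flux. Testing \eqref{dom} on $(0,1)$ with $2x-1$ gives the integral bound. By Jensen's inequality, any weak-$*$ limit of boundary averages of $|w|$ is at most $C\beta$. This gives the pointwise bound.

(iii) Take $\fn=\fm|_{-1<x\le1}+|V|\beta\,\delta_1$. For affine $\eta$ the formula holds with $\mu_\eta=0$. So assume $\nabla\eta(0)=0$ and $\|\nabla^2\eta\|_\infty\le1$. On $(-1,1)$ the claim is \eqref{dom}. On the line $x=1$, the density of $\mu_\eta$ is the trace from the left of $q(p,-v)-q(p,v)$. By \eqref{dom}, the trace of $q(p,2V-v)-q(p,v)$ is dominated by $C\fm|_{x=1}$. Since $|q_v|=|\eta_p|\le|w|$, the two traces differ by at most $C|V|\beta$.

(iv) On $(-1,1)$ we have $a_t+(a+Q)_x=0$, and $a+Q=\sigma(p)-v$. Choose a Lipschitz potential with $\psi_x=a$ and $\psi_t=-a-Q$, and set $R(x,t)=\psi(x,t)-\psi(0,t-x)$. The identities follow from $\psi_t(0,\cdot)=-y$ and $\psi_t(1,\cdot)=V-N$. The bound follows by integrating $\psi_t+\psi_x=-Q$ along lines of slope one.
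\end{proof}

The paper is arranged as follows. Section \ref{s2} constructs the controller and proves exponential decay. Section \ref{s3} treats uncertainty, disturbance and the existence of closed-loop solutions. Section \ref{s4} proves the lower bounds.

\section{Stabilization of the undisturbed system}\label{s2}

Fix a slope $0<\lambda\le\frac12$ and a gain $0<k\le1$. On an interval, or on $\T$, let $\cK$ be the compact convex set of Lipschitz functions with
\[
|\phi|\le\lambda^2,\qquad|\phi'|\le\lambda .
\]
Set $y=0$ for $t<0$. Let $\gamma_\tau$ be the orthogonal projection of $y$ onto $\cK$ in $L^2(\tau-1,\tau)$. The controller is
\begin{equation}\label{ctrl}
\widehat y(t)=\int_{t-1}^{t}\gamma_\tau(t-1)\,d\tau,\qquad
U(t)=(1-k)\,\widehat y(t)-km\,\frac{d\widehat y}{dt}(t).
\end{equation}
Thus $\widehat y(t)$ is a version of $y(t-1)$ with limited slope. It estimates the slowly varying part of the wave that is reaching the tip. The law is time-invariant and uses only the last two time units of the output. For any output,
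\begin{equation}\label{size}
|\widehat y|\le\lambda^2,\qquad|d\widehat y/dt|\le\lambda+2\lambda^2\le 3\lambda,\qquad|U|\le\lambda^2+3km\lambda .
\end{equation}

We measure the slowly varying part of the output and of the state by
\[
\Phi(\tau)=\max_{\phi\in\cK}\int_{\tau-1}^{\tau}(2y\phi-\phi^2)\,dt,\qquad
\Psi(t)=\max_{\phi\in\cK}\int_\T(2a(x,t)\phi-\phi^2)\,dx .
\]
The first maximum is attained at $\gamma_\tau$. The variational inequality for a projection gives, in $L^2(\tau-1,\tau)$,
\begin{equation}\label{proj}
\|\gamma_\tau\|\le\|y\|,\qquad\langle y,\gamma_\tau\rangle\ge\tfrac12\Phi(\tau),\qquad
|\langle y-\gamma_\tau,\phi\rangle|\le\lambda^{-2}\|y\|^2\|\phi\|_{W^{1,\infty}} .
\end{equation}

The main step is to show that $\Psi$ controls the energy of a wave that survives for a long time. For this we use entropies supported in half-planes of the state space, a classical device in compensated compactness \cite{Serre,PT}. We construct them with the global bounds that we need. Put
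\[
c=\sqrt{\sigma'},\qquad z(p)=\int_0^pc,\qquad r=z-v,\qquad\kappa=\tfrac12\sigma''(0).
\]
Then $r$ is the right-going Riemann invariant, $c=1+\kappa p+O(p^2)$, and $|r-a|\le C\min(|p|,p^2)$.

\begin{lemma}\label{ent}
There are kernels $K_1^\pm(z,\tau)$, $K_2^\pm(z,\tau)$, bounded in $L^1\cap L^\infty(0,\infty)$ uniformly in $z$, with
\begin{equation}\label{ker}
K_2^\pm(z,\tau)=\pm\kappa/4+O(|z|+\tau),
\end{equation}
and with the following properties. Let $g\in C^2(\R)$, with $g,g',g''$ bounded near $\mp\infty$, and put
\[
X=g(r)+\int_0^\infty K_1^\pm(z,\tau)g(r\mp\tau)\,d\tau,\qquad
Y=\int_0^\infty K_2^\pm(z,\tau)g(r\mp\tau)\,d\tau .
\]

{\rm(a)} The functions $\eta^\pm[g]=c^{-1/2}(X+Y)$ and $q^\pm[g]=c^{1/2}(X-Y)$ form an entropy pair. Moreover $\eta^\pm_p[g]=q^\pm[g']$ and $\|\nabla^2\eta^\pm[g]\|_\infty\le C\|g''\|_\infty$.

{\rm(b)} For each $\xi>0$ there is $g$ with bounded $g''$, zero on $(-\infty,\xi]$, positive on $(\xi,\infty)$ and of quadratic growth, such that $\eta^+[g]\ge g(r)/C$ on $\R^2$.
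\end{lemma}

\begin{proof}
\step1 We prove (a). Let $\omega(z)=(2c)^{-1}dc/dz$. By \eqref{H}, $\omega$ is smooth, bounded and integrable, and $\omega(0)=\kappa/2$. In the coordinates $(z,r)$, the entropy equations for $\eta=c^{-1/2}(X+Y)$ and $q=c^{1/2}(X-Y)$ become
\[
X_z=\omega Y,\qquad Y_z+2Y_r=\omega X .
\]
For the sign $+$, we solve
\[
X(z,r)=g(r)+\int_{-\infty}^z\omega(z')Y(z',r)\,dz',\qquad
Y(z,r)=\frac12\int_0^\infty\omega(z-\tfrac\tau2)X(z-\tfrac\tau2,r-\tau)\,d\tau .
\]
In terms of the kernels, this reads
\begin{align*}
K_1^+(z,\tau)&=\int_{-\infty}^z\omega(z')K_2^+(z',\tau)\,dz',\\
K_2^+(z,\tau)&=\tfrac12\omega(z-\tfrac\tau2)+\tfrac12\int_0^\tau\omega(z-\tfrac s2)K_1^+(z-\tfrac s2,\tau-s)\,ds .
\end{align*}
This is a Volterra system in $z$ with an integrable coefficient. Picard iteration gives a uniform $L^\infty$ bound and
\[
1+\|K_1^+(z,\cdot)\|_1+\|K_2^+(z,\cdot)\|_1\le e^{\|\omega\|_1}.
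\]
It also shows that the kernels depend continuously on $\omega\in L^1$, in $L^1(d\tau)$ and uniformly in $z$. The second kernel equation gives \eqref{ker}. For the sign $-$, integrate from $z=+\infty$ instead.

Differentiation in $v$ replaces $g$ by $-g'$. The entropy equations therefore give $\eta_p=q[g']$, $\eta_{vv}=\eta[g'']$, $\eta_{pv}=-q[g'']$ and $\eta_{pp}=c^2\eta[g'']$. This proves (a).

\step2 We prove (b). For $g=e^{sr}$ with $s\ge0$, write $(X,Y)=e^{sr}(X^s(z),Y^s(z))$. Then
\[
\big((X^s)^2-(Y^s)^2\big)'=4s(Y^s)^2\ge0,\qquad (X^s,Y^s)(-\infty)=(1,0).
\]
Hence
\begin{equation}\label{pos}
X^s-|Y^s|\ge e^{-\|\omega\|_1}=:2c_0 .
\end{equation}
For $g=(r-\xi)_+^n$ and $r>\xi$, put $s=n/(r-\xi)$. Then $|g(r-\tau)/g(r)-e^{-s\tau}|\le1/n$ for all $\tau\ge0$. By \eqref{pos}, we can fix $n\ge3$ so large that $X+Y\ge c_0g(r)$.

Now take $g(r)=g_0((r-\xi)/B)$, where $g_0\in C^2$ is nondecreasing, $g_0(s)=s_+^n$ for $s\le1$, and $g_0$ is a multiple of $s^2$ for $s\ge2$. The preceding argument covers $r\le\xi+B$.

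Let $r>\xi+B$, so that $\sup_{(-\infty,r]}g'\le Cg(r)/B$. Choose $Z$ so large that replacing $\omega$ by $\omega1_{[-Z,Z]}$ changes $X+Y$ by at most $c_0g(r)/2$. Since $g$ is nondecreasing, $Z$ does not depend on $B$. For the truncated coefficient and $z\le Z$, the kernels are supported in $\tau\le4Z$. Thus
\[
(X,Y)(z,r')=g(r')(X^0,Y^0)(z)+O(Zg(r)/B)\qquad(r'\le r).
\]
For $z>Z$ we have $X(z,r)=X(Z,r)$ and $Y(z,r)=Y(Z,r-2(z-Z))$. In both cases \eqref{pos} and the monotonicity of $g$ give $X+Y\ge(2c_0-CZ/B)g(r)$. Taking $B$ large proves (b).
\end{proof}

The next lemma holds for every entropy solution, whatever the force. Its proof uses a two-point interaction functional, an idea of Varadhan that Golse and Perthame \cite{GP} applied to regularity for scalar laws. Related functionals for $2\times2$ systems appear in \cite{AMT}. We need an estimate that is homogeneous in the energy. We therefore treat each amplitude $A$ at its own length scale $A/\lambda$, and we measure distance in a way that removes the influence of the opposite wave family.

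\begin{lemma}\label{key}
There is $S_0(\lambda)>0$ with the following property. If $J$ is an interval with $|J|\le\lambda^{-2}$ and
\[
\sup_JW+\fn(J)+\Big(\int_J|V|\Big)^2\le S,\qquad 0<S\le S_0(\lambda),
\]
then
\begin{equation}\label{keyineq}
\int_JW\le C\int_J\Psi+\frac{CS}{\lambda}.
\end{equation}
\end{lemma}

\begin{proof}
Let $(\eta_i,q_i)$, $i=1,2$, be bounded periodic fields whose divergences $\pi_i=\partial_t\eta_i+\partial_xq_i$ are measures. Let $\theta(x,x',t)$ be Lipschitz on $\{x'\ge x\}$, equal to $1$ on $x'=x$, and invariant under a common shift of $x,x'$ by $2$. Assume that $\theta$ and its derivatives decay exponentially in $x'-x$. Write $\iint=\int_\T dx\int_x^\infty dx'$, and let a prime on a field denote evaluation at $x'$. Then $I=\iint\theta\,\eta_1\eta_2'$ satisfies
\begin{equation}\label{inter}
\dot I=\int_\T(\eta_1q_2-q_1\eta_2)+\iint\big(\theta_t\eta_1\eta_2'+\theta_xq_1\eta_2'+\theta_{x'}\eta_1q_2'\big)
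+\iint\theta\,(\pi_1\eta_2'+\eta_1\pi_2').
\end{equation}
For smooth fields this is an integration by parts. In general we mollify the fields, integrate between two almost arbitrary times $t_1<t_2$ in $J$, estimate the last integral in absolute value, and pass to the limit. Only such estimates of the last integral are used below.

\step1 {\it Large amplitudes carry little energy.} Let $\xi=\lambda^2$, and let $(\eta_1,q_1)$ be the pair from Lemma \ref{ent}(b). For the sign $-$, the values of $X$ and $Y$ at $w=0$ are linearly independent functionals of $g\in C_c^\infty(-\xi,\xi)$. Indeed, the first has an atom. The second has none, and it is nonzero by \eqref{ker} because $\kappa\ne0$. So we can choose $g$ with $\eta^-[g](0)=0$ and $q^-[g](0)=1$.

Put $\eta_2=\eta^-[g]$ and $q_2=q^-[g]-1$. On $\{r\ge\xi\}$ this pair equals $(0,-1)$. Hence $\eta_1q_2-q_1\eta_2=-\eta_1$ everywhere. We also have
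\[
|\eta_1|+|q_1|\le C_\lambda|w|^2,\qquad|\eta_2|+|q_2|\le C_\lambda|w|,
\]
and Proposition \ref{bal}(iii) gives $|\pi_1|(J)\le C_\lambda S$ and $|\pi_2|(J)\le C_\lambda\sqrt S$. With $\theta=e^{x-x'}$, identity \eqref{inter} yields $\int_J\int_\T\eta_1\le C_\lambda S^{3/2}$.

The change $(w,V,\sigma(\cdot))\mapsto(-w,-V,-\sigma(-\cdot))$ preserves \eqref{H} and reverses the sign of $r$. So for $S_0$ small,
\begin{equation}\label{large}
\int_J\int_\T r^21_{\{|r|\ge16\lambda^2\}}\le S .
\end{equation}

\step2 {\it One amplitude.} Let $\mathcal A$ be the set of numbers $A=4^{-i}\lambda^2$, $i\ge0$, with $A\ge\lambda\sqrt S$. For $A\in\mathcal A$ put $h=A/\lambda\in[\sqrt S,\lambda]$ and
\[
B_A(t)=\frac1h\,\big|\{(x,x'):x\in\T,\ |x'-x|<h,\ r(x,t)\ge4A,\ r(x',t)\le A\}\big| .
\]
By rescaling two fixed smooth monotone functions, choose $g_1$ rising from $0$ to $1$ on $[3A,4A]$ and $g_2$ falling from $1$ to $0$ on $[A,2A]$, both constant elsewhere. Let
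\[
(\eta_1,q_1)=(\eta^+[g_1],q^+[g_1]),\qquad(\eta_2,q_2)=(\eta^-[g_2],q^-[g_2]).
\]
These pairs are bounded by $C$. They are supported in $\{r\ge3A\}$ and $\{r\le2A\}$ respectively, so the first integral in \eqref{inter} vanishes.

We have $q-\eta=(c^{1/2}-c^{-1/2})X-(c^{1/2}+c^{-1/2})Y$ and $p=\frac12(r+b)+O(|w|^2)$. In the kernel integrals only $\tau\le|r|+2A$ contributes. Hence \eqref{ker} gives, uniformly on $\R^2$,
\begin{equation}\label{exp}
\eta_i=g_i(r)+O(A+|w|),\qquad q_i-\eta_i=\frac\kappa2\big(b\,g_i(r)+\Gamma_i(r)\big)+O(A^2+|w|^2),
\end{equation}
where
\[
\Gamma_1(r)=\int_{-\infty}^rs\,dg_1(s)\in[3A,4A]\,g_1(r),\qquad
\Gamma_2(r)=-\int_r^\infty s\,dg_2(s)\in[A,2A]\,g_2(r).
\]

The term containing $b$ is the change of speed caused by the left-going wave. To remove it, set
\[
\rho=1-\frac\kappa4b,\qquad j=1+\frac\kappa4(b+Q),\qquad\ell(x,x',t)=\int_x^{x'}\rho,\qquad\theta=e^{-\ell/h}.
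\]
Since $\rho_t+j_x=-\frac\kappa2V\delta_1$, we have $\ell_t=j-j'+O(|V|(1+x'-x))$. Also
\[
|\ell-(x'-x)|\le\tfrac14(x'-x)+C(1+x'-x)S .
\]
Because $h\ge\sqrt S$, for small $S_0$ this implies
\begin{equation}\label{dist}
\tfrac12(x'-x)-h\le\ell\le2(x'-x)+h .
\end{equation}

Let $\Delta_i=q_i\rho-j\eta_i=(q_i-\eta_i)\rho-(j-\rho)\eta_i$. Apart from the term containing $V$, the second integral in \eqref{inter} equals
\[
-\frac1h\iint\theta\,(\eta_1\Delta_2'-\eta_2'\Delta_1).
\]
Since $j-\rho=\frac\kappa2b+O(p^2)$, formula \eqref{exp} and the boundedness of the pairs give $\Delta_i=\frac\kappa2\Gamma_i(r)+O(A^2+|w|^2)$. On the support of the first pair, $A\le C|w(x)|$. Therefore
\[
\eta_1\Delta_2'-\eta_2'\Delta_1=\frac\kappa2\big[g_1(r)\Gamma_2(r')-g_2(r')\Gamma_1(r)\big]+O(|w|^2+|w'|^2).
\]
The bracket is at most $-Ag_1(r)g_2(r')$, so the main term has a fixed sign.

We estimate the remaining terms with \eqref{dist}. Let $n_A(t)=|\{x\in\T:r\ge3A\}|\le CS/A^2$.
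\begin{itemize}
\item We have $|I|\le Chn_A$.
\item The quadratic error contributes at most $CS$ at each time.
\item We have $\partial_p\eta_1(0)=0$, and $|\partial_p\eta_2(0)|\le C$ by Lemma \ref{ent}(a) and the $L^\infty$ bound on the kernels. So the terms containing $V$, from $\ell_t$ and from $\pi_2$, contribute at most $C|V|n_A$.
\item The measures $\mu_{\eta_i}$ contribute at most $Ch(|\mu_{\eta_1}|+|\mu_{\eta_2}|)(J)$.
\end{itemize}
The region $x'<x$ is handled in the same way with $\theta=e^{\ell/h}$, which only reverses the sign of the main term. After multiplication by $A$ we obtain
\begin{equation}\label{level}
A^2\int_{t_1}^{t_2}B_A\le\frac{CA^2}\lambda\Big(n_A(t_1)+n_A(t_2)+(|\mu_{\eta_1}|+|\mu_{\eta_2}|)(J)\Big)+CA|J|S+\frac{CS^{3/2}}A .
\end{equation}

\step3 {\it Summation over amplitudes.} At each time, $\sum_AA^2n_A\le CS$. Fix $i$, and display the dependence on $A$ by writing $g_{i,A}$ and $\eta_{i,A}$. The transition intervals for different $A$ are disjoint. Thus $\sum_A\pm A^2g_{i,A}$ has second derivative bounded by $C$, for every choice of signs. Lemma \ref{ent}(a) and Proposition \ref{bal}(iii) give
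\[
\Big|\sum_A\pm A^2\mu_{\eta_{i,A}}\Big|\le C\fn .
\]
There are finitely many choices of signs. Passing to densities with respect to $\fn$, we conclude that $\sum_AA^2|\mu_{\eta_{i,A}}|\le C\fn$. Finally $\sum A\le2\lambda^2$ and $\sum A^{-1}\le2/(\lambda\sqrt S)$. Summing \eqref{level}, and letting $t_1,t_2$ tend to the ends of $J$, gives
\begin{equation}\label{sum}
\int_J\sum_{A\in\mathcal A}A^2B_A\le\frac{CS}\lambda .
\end{equation}

\step4 {\it A competitor for $\Psi$.} At a fixed time define
\[
\phi_A(x)=\frac A{2h}\big|\{x':|x'-x|<h,\ r(x')\ge4A\}\big|,\qquad\phi_+=\max_{A\in\mathcal A}\phi_A .
\]
Then $0\le\phi_A\le A$, and $\phi_+$ has Lipschitz constant at most $\lambda/2$. By the definition of $B_A$,
\[
\int_{\{r\le A\}}\phi_A^2\le A^2B_A,\qquad\int_{\{r\ge16A\}}(A-\phi_A)^2\le2A^2B_{4A},
\]
where the second bound applies when $4A\in\mathcal A$. The first bound controls the excess of $\phi_+$ over $r_+$, because $\phi_A\le r_+$ wherever $r>A$. The second controls the excess of $r/64$ over $\phi_+$ on $\{16A\le r<64A\}$. These sets cover $\{64\lambda\sqrt S\le r<16\lambda^2\}$. Hence
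\[
\int_\T\operatorname{dist}\big(\phi_+,[r_+/64,r_+]\big)^2\le C\Big(\sum_AA^2B_A+\lambda^2S+\int_\T r^21_{\{r\ge16\lambda^2\}}\Big).
\]

Construct $\phi_-$ in the same way from $-r$, using the symmetry in Step 1. Then $\phi=\phi_+-\phi_-$ belongs to $\cK$. To pass from $r$ to $a$, note that $r(-x)=(z+v)(x)$, so $|w(x)|\le C\max(|r(x)|,|r(-x)|)$. Together with $|r-a|\le C\min(|w|,|w|^2)$ and \eqref{large}, this gives $\int_J\int_\T(r-a)^2\le CS$.

By \eqref{large} and \eqref{sum}, we can therefore write $\phi=\vartheta a+e$ with $\frac1{64}\le\vartheta(x,t)\le1$ and $\int_J\int_\T e^2\le CS/\lambda$. In $L^2(\T)$,
\[
\Psi\ge\|a\|^2-\|a-\phi\|^2\ge\|a\|^2-\big(\tfrac{63}{64}\|a\|+\|e\|\big)^2\ge W/C-C\|e\|^2 .
\]
Integration over $J$ proves \eqref{keyineq}.
\end{proof}

We now close the loop. Put $\zeta=V+k\widehat y$. By \eqref{ctrl} and Proposition \ref{bal},
\begin{gather}
m\dot\zeta=(1-k)\widehat y+F-N,\qquad
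\frac d{dt}\Big(W+\frac m2\zeta^2\Big)+D=-kN\widehat y+\zeta\big((1-k)\widehat y+F\big),\label{cl1}\\
m\dot\zeta+\zeta=\widehat y(t)-y(t-1)+R_t(1,t)+F\qquad(t>1).\label{cl2}
\end{gather}
The size of the closed-loop state, including the memory of the controller, is
\[
\cS(t)=W(t)+\zeta(t)^2+\int_{t-2}^ty^2 .
\]
We keep $F$ in the next two lemmas for use in Section \ref{s3}.

\begin{lemma}\label{growth}
Every entropy solution of \eqref{plant}, \eqref{ctrl} satisfies, for $t\ge0$,
\[
\sup_{[t,t+1]}\cS+D((t,t+1])+\int_t^{t+1}(\beta^2+\widehat y^2)\le C\Big(\cS(t)+\int_t^{t+1}F^2\Big).
\]
\end{lemma}

\begin{proof}
For $0<s\le1$, Jensen's inequality and \eqref{proj} give
\begin{equation}\label{yhat}
\int_t^{t+s}\widehat y^2\le\int_{t-1}^{t+s}\|\gamma_\tau\|^2d\tau\le\int_{t-2}^ty^2+s\int_t^{t+s}y^2 .
\end{equation}
Let $G=\sup_{[t,t+s]}(W+\frac m2\zeta^2)+D((t,t+s])$. Proposition \ref{bal}(ii) gives $\int_t^{t+s}\beta^2\le CG$. By \eqref{cl1}, Young's inequality and \eqref{yhat},
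\[
G\le C\Big(\cS(t)+\int_t^{t+s}(\widehat y^2+F^2)\Big)\le C\Big(\cS(t)+\int_t^{t+s}F^2\Big)+CsG .
\]
Fix $s$ small enough to absorb the last term, and iterate a fixed number of times.
\end{proof}

\begin{lemma}\label{block}
There are positive constants $L,k_0,\lambda_0,C_*$, depending only on $\sigma$ and $m$, with $3mk_0\le1$, such that the following holds. Let $0<\lambda\le\lambda_0$, $k=k_0\lambda$ and $T=\lceil L/k\rceil$. There is $\varepsilon=\varepsilon(\lambda)>0$ such that, if a closed-loop entropy solution satisfies
\[
\cS(t_0)\le S,\qquad 0<S\le\varepsilon,\qquad F^2\le\varepsilon(W+S)\ \text{ for }t\ge t_0,
\]
then $\cS\le C_*S$ on $[t_0,t_0+T]$, and $\cS(t_1)\le S/2$ for some $t_1\in[t_0+T/2,t_0+T]$.
\end{lemma}

\begin{proof}
Shift time so that $t_0=0$. The parameters are chosen in the order $L\ge1$, $k_0\le1$, $\lambda_0$, $\varepsilon$. The notation $o(\cdot)$ refers to $\varepsilon\to0$ with the other parameters fixed, and is uniform over solutions. By Lemma \ref{growth}, the quantities $\sup\cS$, $D$ and $\int(\beta^2+\widehat y^2)$ on $[0,T+4]$ are at most $C_TS$. In particular $F^2=o(S)$ there.

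\step1 {\it The tip follows $-k\widehat y$.} We claim that
\begin{equation}\label{tip}
|\zeta(t)|\le C\sqrt S\,e^{-t/m}+o(\sqrt S)\qquad(0\le t\le T+3).
\end{equation}
Let $\chi$ be Lipschitz and supported in $[1,T+3]$. By Fubini's theorem and \eqref{proj},
\[
\Big|\int\chi(t)\big(\widehat y(t)-y(t-1)\big)dt\Big|=\Big|\int\langle\gamma_\tau-y,\chi(\cdot+1)\rangle\,d\tau\Big|\le\lambda^{-2}C_TS\|\chi\|_{W^{1,\infty}} .
\]
Proposition \ref{bal}(iv) gives the same bound for $\int\chi R_t(1,\cdot)$. Both are $o(\sqrt S)$. By \eqref{cl1}, $\zeta/\sqrt S$ is bounded in $H^1(1,T+3)$. So along any sequence of solutions with $\varepsilon\to0$, a subsequence converges uniformly. By \eqref{cl2}, the limit $\bar\zeta$ solves $m\bar\zeta'+\bar\zeta=0$. Lemma \ref{growth} gives $|\zeta|\le C\sqrt S$ on $[0,1]$, and \eqref{tip} follows.

\step2 {\it Bounds independent of $\lambda$.} For integers $n\le T+3$ let
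\[
G_n=S+\sup_{[0,n]}\Big(W+\frac m2\zeta^2\Big)+D((0,n]).
\]
Proposition \ref{bal}(ii) and \eqref{yhat} give $\int_{n-1}^n(\beta^2+\widehat y^2)\le CG_n$. Inserting \eqref{tip} into \eqref{cl1}, we get
\[
G_n\le CS+C\sqrt{SG_n}+Ck\sum_{i\le n}G_i+o(S).
\]
For small $k$ and $\varepsilon$, the discrete Gronwall inequality gives $G_n\le CSe^{Ckn}\le C_LS$. This proves the first assertion.

Take $k$ so small that $\sum_ne^{-n/m}e^{Ckn}\le C$. Since $|V|\le|\zeta|+k|\widehat y|$ and $kT\le2L$, we have on $[0,T+3]$
\begin{equation}\label{bounds}
\int|\zeta|(\beta+|\widehat y|)\le CS,\qquad\sup W+\fn+\Big(\int|V|\Big)^2\le C_LS .
\end{equation}
The first constant does not depend on $L$.

\step3 {\it The work done by the controller.} We have $\dot W+D=N\zeta-kN\widehat y$. Hence \eqref{bounds} gives
\[
k\int_0^{T+2}N\widehat y\le CS .
\]
Let $\chi$ be the trapezoidal cutoff that equals $1$ on $[2,T+1]$ and vanishes outside $[1,T+2]$. Inserting $\chi$ in the last integral costs at most $kC_LS$. Now substitute
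\[
N=y(t-1)-R_t(1,t)+\zeta-k\widehat y .
\]
By \eqref{size}, $|(\chi\widehat y)'|\le4\lambda$. After an integration by parts, the term containing $R$ is at most $k\lambda TC_LS\le\lambda C_LS$. The last two terms contribute at most $kCS+k^2TC_LS\le\lambda C_LS$. For the first term, \eqref{proj} gives
\[
\int\chi\,\widehat y(t)\,y(t-1)\,dt=\int\langle\gamma_\tau,\chi(\cdot+1)y\rangle\,d\tau\ge\frac12\int_2^T\Phi-C_LS .
\]
Consequently
\begin{equation}\label{work}
k\int_2^T\Phi\le(C+\lambda C_L)S .
\end{equation}

\step4 {\it Decay.} Let $\phi\in\cK$ on $\T$. The function $\phi(t-\cdot)$ is a competitor for both $\Phi(t)$ and $\Phi(t+1)$. By Proposition \ref{bal}(iv) and an integration by parts in $x$,
\[
\Psi(t)\le\Phi(t)+\Phi(t+1)+2\lambda\Big(\int_{-1}^1|R(x,t)|\,dx+|R(1,t)|+|R(-1,t)|\Big).
\]
Let $J=[2,T-1]$. Then \eqref{work} gives $k\int_J\Psi\le(C+\lambda C_L)S$. If $\lambda_0\le k_0/(2L)$, then $|J|\le\lambda^{-2}$. By \eqref{bounds}, Lemma \ref{key} applies with $C_LS$ in place of $S$ once $\varepsilon$ is small. Since $k/\lambda=k_0$, it yields
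\[
k\int_JW\le(C+\lambda C_L+k_0C_L)S .
\]
By Proposition \ref{bal}(ii) and \eqref{tip}, $\int_{T/2}^{T-1}\cS\le C\int_JW+C_LS$. So the mean of $\cS$ over $[T/2,T-1]$ is at most
\[
\frac{C+\lambda C_L+k_0C_L}{L}\,S .
\]
Choose $L\ge4C$, then $k_0$ small, then $\lambda_0$ small. The mean is then at most $S/2$.
\end{proof}

\begin{theorem}\label{main}
Assume \eqref{H} and $F\equiv0$. There are positive constants $k_0,\Lambda_0,M,\alpha$, depending only on $\sigma$ and $m$, with the following property. For $0<\Lambda\le\Lambda_0$, take $\lambda=\sqrt{\Lambda/2}$ and $k=k_0\lambda$ in \eqref{ctrl}. Then $|U|\le\Lambda$. Moreover, there is $\delta=\delta(\sigma,m,\Lambda)>0$ such that every entropy solution of \eqref{plant}, \eqref{ctrl} with $E(0)\le\delta$ satisfies
\begin{equation}\label{decay}
W(t)+|V(t)|^3\le Me^{-\alpha\sqrt\Lambda\,t}E(0)\qquad\text{for a.e. }t>0 .
\end{equation}
In particular, $E(t)\le CE(0)^{2/3}e^{-\frac23\alpha\sqrt\Lambda\,t}$.
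\end{theorem}

\begin{proof}
The bound on $U$ follows from \eqref{size} and $3mk_0\le1$. Since $y=0$ for $t<0$, we have $\cS(0)\le CE(0)$. Apply Lemma \ref{block} successively with $S=2^{-n}\cS(0)$. (If $\cS(0)=0$, use Lemma \ref{growth}.) This gives
\[
\cS(t)\le2C_*2^{-t/T}\cS(0),\qquad T\le\frac{2L}{k_0\lambda}.
\]
A function in $\cK$ on a unit interval satisfies $\|\phi\|_\infty^3\le3\lambda\|\phi\|_2^2$. Hence $|\widehat y(t)|^3\le3\lambda\,\cS(t)$. For small $\delta$ we have $\cS\le1$, and so $|V|^3=|\zeta-k\widehat y|^3\le C\cS$.
\end{proof}

\begin{remark}
Without the projection and with $k=\frac12$, the law \eqref{ctrl} becomes $U(t)=\frac12(y-m\dot y)(t-1)$. For the linear string this absorbs the arriving wave, up to a term of order $e^{-t/m}$. It differentiates the measurement, as the controller in \cite{Mei} does through its observer. The projection makes this derivative bounded, and Lemma \ref{key} shows that the part of the wave it discards is removed by entropy dissipation. The controller uses the nonlinear part of $\sigma$ only through the smallness of $k_0$ and $\lambda$.
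\end{remark}

\section{Stabilization under internal uncertainty and external disturbance}\label{s3}

We now allow $F=f+d\ne0$, with the same controller and the same measurement.

\begin{theorem}\label{iss}
Assume \eqref{H} and take the controller of Theorem \ref{main}. There is $\delta=\delta(\sigma,m,\Lambda)>0$ such that every closed-loop entropy solution with
\[
E(0)\le\delta,\qquad|f(t)|\le\delta\sqrt{W(t)},\qquad\|d\|_\infty\le\delta
\]
satisfies
\[
W(t)+|V(t)|^3\le Me^{-\alpha\sqrt\Lambda\,t}E(0)+C_\Lambda\|d\|_\infty^2\qquad\text{for a.e. }t>0 .
\]
If in addition $d(t)\to0$, then $E(t)\to0$.
\end{theorem}

\begin{proof}
Let $\varepsilon$ be as in Lemma \ref{block}, and put $S_n=\max\{2^{-n}\cS(0),\,2\|d\|_\infty^2/\varepsilon\}$. For small $\delta$ we have $S_n\le\varepsilon$ and
\[
F^2\le2\delta^2W+2\|d\|_\infty^2\le\varepsilon(W+S_n).
\]
Since $S_n/2\le S_{n+1}$, Lemma \ref{block} applies successively with $S=S_n$. The estimate follows as in Theorem \ref{main}. After reducing $\delta$ we have $\cS\le\varepsilon$ at all times, so the argument can be restarted at any time. This gives $\limsup\cS\le C_\Lambda\limsup d^2$.
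\end{proof}

Theorems \ref{main} and \ref{iss} apply to every solution in the sense of Definition \ref{sol}. We prove that such solutions exist under the additional condition
\begin{equation}\label{infl}
(p-p_*)\sigma''(p)>0\quad\text{for some }p_*\text{ and all }p\ne p_* .
\end{equation}
An example satisfying \eqref{H} and \eqref{infl} is $\sigma'(p)=(2-e^{-(p-1)^2})/(2-e^{-1})$. Every smooth law with $\sigma(0)=0$, $\sigma'(0)=1$ and $\sigma''(0)\ne0$ agrees near $0$ with such a law.

We use DiPerna's compactness theorem \cite{DiP} (see also \cite{Daf}) in the following form. Suppose $\sigma'>0$ and \eqref{infl} holds. Let $w^\nu$ be bounded in $L^\infty$, and let $\eta(w^\nu)_t+q(w^\nu)_x$ be relatively compact in $H^{-1}_{loc}$ for every entropy pair. Then a subsequence of $w^\nu$ converges almost everywhere.

\begin{proposition}\label{exist}
Assume \eqref{H} and \eqref{infl}. Let $F(t)=f(w(\cdot,t))+d(t)$, with $f$ Lipschitz on $L^2(0,1)^2$ and $d\in L^\infty(0,\infty)$. For all $w_0\in L^\infty(0,1)^2$ and $V_0\in\R$, the closed-loop system \eqref{plant}, \eqref{ctrl} has an entropy solution on $[0,\infty)$.
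\end{proposition}

\begin{proof}
\step1 {\it Approximation.} For small $\nu>0$ put $l=\sqrt\nu$, and consider
\begin{gather*}
p_t=v_x+\nu p_{xx},\quad v_t=\sigma(p)_x+\nu v_{xx},\quad p_x|_{x=0,1}=0,\quad v(0,t)=0,\quad v(1,t)=V,\\
m\dot V=U^\nu+F-N^\nu,\qquad N^\nu=\frac1l\int_{1-l}^1\sigma(p)\,dx,\qquad y^\nu=\frac1l\int_0^l\sigma(p)\,dx .
\end{gather*}
Here $U^\nu$ is the response of \eqref{ctrl} to $y^\nu$, delayed by $\nu$. We use smooth compatible data that are uniformly bounded and converge to $w_0$ in $L^2$.

Let $\widetilde v=v-xV$. Extend $p$ evenly and $\widetilde v$ oddly to $\T$, and let $\{x\}$ be the periodic extension of $x$ from $(-1,1)$. Then
\begin{equation}\label{visc}
p_t=\widetilde v_x+V+\nu p_{xx},\qquad\widetilde v_t=\sigma(p)_x-\{x\}\dot V+\nu\widetilde v_{xx}.
\end{equation}
On each time interval of length $\nu$, the force $U^\nu$ is already known. All nonlinearities are globally Lipschitz. So Duhamel's formula and the contraction principle give a global solution.

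\step2 {\it Uniform bounds.} Let $z_*=\int_{p_*}^pc$ and $G=|z_*|+|\widetilde v|$. Each of the four functions $\pm z_*\pm\widetilde v$ solves a transport-diffusion equation. Its source consists of a term bounded by $C(|V|+|\dot V|)$ and the term $\mp\nu c'(p)p_x^2$, whose sign is opposite to the one in front of $z_*$. By \eqref{infl}, this last term is nonpositive wherever the function in question equals $G$. The maximum principle for invariant regions \cite{CCS}, applied after mollifying the sources in \eqref{visc}, gives
\[
\|G(t)\|_\infty\le\|G(0)\|_\infty+C\int_0^t(|V|+|\dot V|).
\]
By \eqref{size}, $|\dot V|$ is at most a constant times $1+|V|+\|G\|_\infty$. Gronwall's inequality bounds $w$, $V$ and $\dot V$ on bounded time intervals, uniformly in $\nu$. The energy identity for \eqref{visc} then bounds $\nu\iint|w_x|^2$.

\step3 {\it The limit.} By these bounds and Murat's lemma \cite{Daf}, the entropy productions are relatively compact in $H^{-1}_{loc}$. Along a subsequence, $w^\nu\to w$ almost everywhere and $V^\nu\to V$ locally uniformly, while $\dot V^\nu$, $N^\nu$ and $y^\nu$ converge weakly-$*$. The reflections in Definition \ref{sol} solve the viscous system with the source $2\dot V^\nu1_{\{x>1\}}$ in the second equation. Hence the entropy inequalities hold in the limit.

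Test the equation for $v$ with $x-(x-1+l)_+/l$, which vanishes at both ends. The viscous term is $O(\nu/l)$, because $v^\nu$ is bounded. So the limit of $N^\nu$ is $\frac d{dt}\int_0^1xv+\int_0^1\sigma(p)$, which is the weak trace $N$. In the same way, $y^\nu$ converges to the weak trace $y$.

Since $\cK$ is compact, weak convergence of $y^\nu$ implies uniform convergence of each projection $\gamma_\tau^\nu$. Thus $\widehat y^\nu\to\widehat y$, and by \eqref{size}, $U^\nu$ converges weakly-$*$ to the force \eqref{ctrl}. Finally $f(w^\nu)\to f(w)$ in $L^1_{loc}$, so the equation for the tip holds.
\end{proof}

\section{Limits of performance}\label{s4}

In this section $F\equiv0$ and the force is arbitrary. It may be chosen with full knowledge of the initial state.

\begin{theorem}\label{sharp}
{\rm(a)} Let $\sigma(p)=p$. There are no $\nu>0$ and function $\vartheta$ with $\vartheta(0+)=0$ such that every smooth datum of small energy admits a force and a solution with $E(t)\le\vartheta(E(0))e^{-\nu t}$.

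{\rm(b)} Assume \eqref{H}. Let $M\ge1$ and $\nu>0$. Suppose that every smooth datum of sufficiently small energy is assigned a force and an entropy solution with $W(t)\le Me^{-\nu t}E(0)$. Then there is $c_1>0$ such that $\sup|V|\ge c_1E(0)^{1/3}$ along a family of data with $E(0)\to0$. If all the forces satisfy $|U|\le\Lambda$, then $\nu\le C_M\sqrt\Lambda$.
\end{theorem}

\begin{proof}
For a smooth $\phi$ on $\T$, let $Z(t)=\int_\T a(x,t)\phi(x-t)\,dx$. Since $a_t+(a+Q)_x=2V\delta_1$, the function $Z$ is locally Lipschitz, and
\begin{equation}\label{Z}
\dot Z=\int_\T Q\,\phi'(x-t)\,dx+2V(t)\phi(1-t),\qquad|Z|\le C\|\phi\|_2\sqrt W .
\end{equation}
Fix a nonzero $0\le\phi_0\in C_c^\infty(-1,1)$. In Steps 1 and 2 we take $\phi=H\phi_0((x-\frac12)/l)$ with $l$ small, and the data $p_0=-v_0=\phi/2$ on $(0,1)$, $V_0=0$. Then $a(\cdot,0)=\phi$ on $\T$. Both $Z(0)$ and $E(0)$ are comparable to $H^2l$.

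\step1 We prove (a). Here $Q=0$. Take $H=1$. The assumed decay and \eqref{Z} give
\[
|Z(t)-Z(0)|\le C_\nu\,l\sqrt{\vartheta(E(0))}\qquad\text{for all }t.
\]
For small $l$ this is less than $Z(0)/2$, which contradicts $Z(t)\to0$.

\step2 We prove the first claim in (b). By \eqref{Z}, $|Z(t)|\le C\sqrt Me^{-\nu t/2}Z(0)$. Fix $T$, depending on $M$ and $\nu$, with $|Z(T)|\le Z(0)/3$. Over $[0,T]$, the term containing $Q$ contributes at most $CMT(H/l)Z(0)$. Fix the ratio $H/l$ so that this is at most $Z(0)/3$. The remaining term must then satisfy
\[
C(T+1)Hl\sup|V|\ge Z(0)/3 .
\]
So $\sup|V|$ is at least a fixed multiple of $H$, and $H$ is comparable to $E(0)^{1/3}$. Let $l\to0$.

\step3 We prove the second claim in (b). Take $\phi=\sin n\pi x$, $\varepsilon=\sqrt\Lambda/n$, and the data $p_0=0$, $v_0=-\varepsilon\phi$, $V_0=0$. Then $Z(0)=\varepsilon$ and $E(0)=\varepsilon^2/4$.

Fix $T>0$. Since $\dot E+D=UV$, we have $D((0,T])\le E(0)+C\Lambda\int_0^T\beta$. Proposition \ref{bal}(ii) then gives $\|\beta\|_{L^2(0,T)}\le C_{M,T}\varepsilon+C\Lambda\sqrt T$. By the equation for the tip,
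\[
\int_0^T|\dot V|\le C\Lambda T+C_{M,T}\varepsilon .
\]
Integrating by parts in the last term of $\dot Z$, we obtain
\[
\frac{|Z(T)-Z(0)|}{\varepsilon}\le CMTn\varepsilon+\frac{C\Lambda T}{n\varepsilon}+\frac{C_{M,T}}n\le CMT\sqrt\Lambda+\frac{C_{M,T}}n .
\]
Choose $T=1/(4CM\sqrt\Lambda)$ and then $n$ large, so that $Z(T)\ge\varepsilon/2$. But \eqref{Z} gives $|Z(T)|\le C\sqrt Me^{-\nu T/2}\varepsilon$. Hence $\nu T\le C_M$, which is the claim.
\end{proof}

\begin{remark}
Part (b) shows that the power $3$ of $|V|$ in \eqref{decay} cannot be lowered, and that the order $\sqrt\Lambda$ cannot be improved while $M$ stays fixed. Part (a) is consistent with \cite{Mei,MRC}. The boundary state in those papers is the tip momentum plus a multiple of the true or estimated tip strain, and their norms do not control the kinetic energy of the mass.
\end{remark}

\section{Concluding remarks}

Under \eqref{H}, one non-collocated measurement and an arbitrarily small force make all locally bounded entropy solutions of small energy decay exponentially. The controller absorbs waves of small slope, and entropy dissipation removes the others. Balancing the two effects gives the rate $\sqrt\Lambda$.

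The result is local in energy, and the admissible energy depends on $\Lambda$. Existence of closed-loop solutions is proved only under \eqref{infl}, and uniqueness is not claimed. A persistent disturbance is attenuated but not cancelled. Data of large energy, and laws with $\sigma''(0)=0$ such as the odd laws of transverse vibration, are not covered.

\end{document}
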